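# Identifying the Causal Graph Behind an Outcome via a Single Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome-oriented root-cause analysis asks which ancestors of an outcome $Y$ were intervened on in an unknown linear causal model. The cross-regression method for this task regresses a nonlinear transform $f(Y)$ on the variables. It leaves $f$ unspecified in theory and takes $f(Y)=Y^3$ in practice. We ask how much one such regression can reveal when $f$ is chosen well.

We construct $f$ from the marginal law of $Y$ so that its covariance with every independent summand of $Y$ is an integer. For non-Gaussian noise with tails lighter than Poisson, this **single regression** and the covariance matrix identify all ancestors of $Y$ and all their structural equations, for almost all parameters. The abnormal covariance matrix then gives the root causes. If the outcome is a random linear combination of the variables, one regression identifies the whole model for every parameter value.

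No finite list of transforms fixed in advance has this property. The tail condition is also sharp: with Poisson-type, exponential or Gumbel noise, all transforms together can fail to orient an edge on an open set of parameters.

## 1 Introduction

When a service slows down or a supply chain misses its orders, many mechanisms may have changed, and only some of them affect the quantity being monitored. *Identifying Outcome-oriented Root Causes via Cross Regression* (henceforth CRRC) calls the search for these mechanisms **Outcome-Oriented Root-Cause Analysis (OORCA)**. Its main obstacle is that the causal graph is unknown.

For linear models, three kinds of tools are available. (i) Covariance methods locate changed mechanisms under faithfulness assumptions, but may leave edges unoriented (Varıcı et al., 2021). (ii) Non-Gaussian discovery methods recover the graph from higher-order dependence among all the variables (Shimizu et al., 2006; 2011). (iii) Ancestor regression fits a transform $f(Y)$ by ordinary least squares (OLS), and the nonzero coefficients point to ancestors of $Y$ (Schultheiss & Bühlmann, 2023). CRRC builds on the third tool. To learn how the ancestors are related, both works repeat the regression with other variables as targets.

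However, a coefficient vector contains more than its support, and $f$ is ours to choose. This suggests a question: *can a regression of the outcome alone reveal the causal relations among the other variables?*

Moment calculations suggest that it cannot. Each new power of $Y$ supplies one equation per ancestor, but also introduces one unknown cumulant per ancestor. The answer is nevertheless yes. The complex zeros of the moment generating function of $Y$ must be divided among its independent summands in whole numbers. A suitable regression counts these zeros, and a wrong causal order can be exposed by a fractional count.

Our contributions are the following.

- We prove that **one regression generically identifies the entire model upstream of $Y$**, and hence the root causes (Theorem 1). For $d$ variables, the graph is decoded from the covariance matrix and $d$ further numbers. The non-Gaussian discovery methods we know of use at least order $d^2$ higher-order statistics.
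- We remove genericity in two ways: by randomizing the outcome (Theorem 2), and by an explicit criterion when several regressions are allowed (Theorem 3).
- We show that $f$ must depend on the law of $Y$, and that **Poisson decay is the threshold** for the tail condition (Theorem 4).
- We give a cubic-time decoding algorithm and prove its consistency (Theorem 5).

## 2 Problem Definition

**Notations.** Write $V=(X_1,\dots,X_p,Y)$ and $d=p+1$, so that $Y=V_d$. The ancestor set $An(S)$ includes $S$, and $S$ is *ancestral* if $An(S)=S$. We put $A=An(Y)$.

**Data Generation Process.** The normal regime follows a linear structural causal model on a directed acyclic graph (DAG):

$$V=GV+\varepsilon,\qquad \varepsilon_j=Q_j\Phi_j,\qquad Q_j>0. \tag{1}$$

Here $G_{kj}\neq0$ exactly when $j\to k$. The $\Phi_j$ are independent with mean zero and variance one, and their laws are unknown.

Let $T=(I-G)^{-1}$, and let $W=T\operatorname{diag}(Q)$ be the ancestor weight matrix of CRRC. Then $V=W\Phi$ has covariance $\Sigma=WW^\top$. With $t_j=T_{dj}$ denoting the total effect of $V_j$ on $Y$, the outcome splits into independent *contributions*:

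$$Y=\sum_j Z_j,\qquad Z_j=t_j\varepsilon_j=W_{dj}\Phi_j,\qquad v_j=\operatorname{Var}(Z_j).$$

**Anomalies Modeling.** The abnormal regime has parameters $(\tilde G,\tilde Q)$, the same standardized noise laws, and no new edges. Its covariance is $\tilde\Sigma$.

**Definition 1** (Outcome-Oriented Root Causes). $X^{RC}$ is the set of $k\in A$ with $(\tilde G_{k\cdot},\tilde Q_k)\ne(G_{k\cdot},Q_k)$.

**Definition 2** (Identification from Outcome Regressions). The *outcome regression* with transform $f$ has coefficient vector

$$\beta^f=\Sigma^{-1}\mathbb E[Vf(Y)].$$

As in ancestor regression, $Y$ is among the regressors. A *rival* is any model of the form (1) on the same variables, with any DAG, parameters and noise laws. A collection of quantities *identifies the ancestral model* if every rival sharing them has the same $A$, and the same $(G_{k\cdot},Q_k)$ for all $k\in A$.

Once the ancestral model is identified, $\tilde\Sigma$ determines $X^{RC}$: regress each $k\in A$ on its parents under $\tilde\Sigma$ and compare.

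**Distinction from the CRRC Setup.** The analysis of CRRC evaluates both regimes at the same realization of $\Phi$. It also assumes that an intervention changes all ancestor weights of its target. We use neither assumption: the samples may be independent, and any of the parameters may change.

## 3 Our Method: Zero-Counting Regression

### 3.1 Pre-Step: Building the Transform

Suppose $\mathbb Ee^{r|Y|}<\infty$ for all $r$, so that $M(s)=\mathbb Ee^{sY}$ is an entire function. For a positively oriented circle $\Gamma$ avoiding the zeros of $M$, define

$$f_\Gamma(y)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{e^{sy}}{M(s)}\,ds. \tag{2}$$

We write $f_R$ when $\Gamma=\{|s|=R\}$. By conjugate symmetry $f_R$ is real, and $|f_R(y)|=O(e^{R|y|})$.

The transform vanishes unless the circle encloses a zero. The following classical theorem supplies zeros.

**Lemma 1** (Ostrovskii; see Linnik & Ostrovskii, 1977, and Eremenko & Fryntov, 2021). *Suppose a nondegenerate law has an entire moment generating function $m$ with no zeros, and $\log\log\max_{|s|=r}|m(s)|=o(r)$ as $r\to\infty$. Then the law is Gaussian.*

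### 3.2 Reading the Causal Order from Integers

Let $\hat Y_S$ be the population OLS fit of $Y$ on $V_S$, and put $\sigma=\mathbb E[VY]$. Define

$$N(S)=\mathbb E[\hat Y_S\,f_R(Y)]=\sigma_S^\top\Sigma_{SS}^{-1}(\Sigma\beta^{f_R})_S,\qquad N(\emptyset)=0. \tag{3}$$

All these numbers are computed from second moments and the single vector $\beta^{f_R}$. If $S$ is ancestral, then $\hat Y_S=\sum_{j\in S}Z_j$, and we will see that $N(S)$ is an integer.

### 3.3 Algorithm Details

---

**Algorithm 1** Zero-Counting Regression.

**Input:** $\Sigma$, $\sigma$, $\beta^{f_R}$, $\tilde\Sigma$, and a tolerance $\delta$, which is zero for population inputs.

1. Set $S=\emptyset$.
2. Call $k\notin S$ a *candidate* if $N(S\cup\{k\})-N(S)$ is within $\delta$ of a positive integer. Stop if there is none.
3. Choose a candidate $k$ whose integer is smallest.
4. Regress $V_k$ on $V_S$ under $\Sigma$, and record the result as the equation of $k$. Coefficients larger than $\delta$ in absolute value give its parents.
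5. Repeat that regression under $\tilde\Sigma$. Flag $k$ if a coefficient or the residual variance changes by more than $\delta$.
6. Add $k$ to $S$ and return to step 2.

**Output:** The set $S$, the recorded equations, and the flagged variables.

---

## 4 Theory: One Regression Identifies All Ancestral Mechanisms

All proofs are in the appendix. CRRC's analysis rests on the vector $W^\top\beta^f=\mathbb E[\Phi f(Y)]$. For the transform (2), its coordinates become integers after multiplication by the outcome's row of $W$.

**Proposition 1** (Zero Counting). *Consider any model (1) with $\mathbb Ee^{r|Y|}<\infty$ for all $r$. Let $\nu_j$ be the number of zeros of $M_j(s)=\mathbb Ee^{sZ_j}$ inside $\Gamma$, with multiplicity. Then*

$$\mathbb E[Z_jf_\Gamma(Y)]=\nu_j,\qquad (\beta^{f_\Gamma})^\top V=\sum_{j:\,t_j\ne0}\frac{\nu_j}{v_j}Z_j. \tag{4}$$

We need two conditions on the true model. Rivals are not required to satisfy them.

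**Assumption 1** (Tails Lighter than Poisson). *For each $j\in A$, $\Phi_j$ is non-Gaussian and $\mathbb E\exp(C|\Phi_j|\log|\Phi_j|)<\infty$ for every $C>0$.*

This covers all bounded noise and all non-Gaussian sub-Gaussian noise. It does not restrict the non-ancestors.

**Assumption 2** (Generic Parameters). *The nonzero edge weights and the variances $Q_j^2$ are algebraically independent over $\mathbb Q$.*

For each DAG, this excludes a Lebesgue-null set that does not depend on the noise laws.

Call $R$ *admissible* if $M$ has no zero on $|s|=R$ and $\nu_j\ge1$ whenever $t_j\neq0$. Under Assumption 1, every sufficiently large $R$ outside a discrete set is admissible (Appendix A).

The main step is a converse to the observation in Section 3.2.

**Lemma 2** (Integrality Forces Independence). *Under Assumptions 1 and 2, for admissible $R$ and every set $S$,*

$$N(S)\in\mathbb Z\iff \hat Y_S=\sum_{j\in A\cap An(S)}Z_j .$$

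**Theorem 1** (Identifiability from One Regression). *Under Assumptions 1 and 2, let $R$ be admissible. Then $\Sigma$, the law of $Y$ and $\beta^{f_R}$ identify the ancestral model. Algorithm 1 returns $A$, all its structural equations, and $X^{RC}$.*

For data without a designated outcome, CRRC creates one by summing the variables. If the sum has random weights, Assumption 2 is no longer needed.

**Theorem 2** (A Random Outcome Identifies Every Model). *Let all $d$ noises satisfy the conditions of Assumption 1, with arbitrary $G$ and $Q$ in (1). Replace the outcome by $Y=a^\top V$, so that $t=T^\top a$, where $a$ is drawn once from a density on $\mathbb R^d$. For almost every $a$, and every admissible $R$,*

$$N(S)\in\mathbb Z\iff S\text{ is ancestral}.$$

*Consequently $a$, $\Sigma$, the law of $Y$ and $\beta^{f_R}$ identify $G$ and $Q$ among all rivals. Algorithm 1 returns all equations and flags exactly the intervened variables.*

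Returning to $Y=V_d$, we can also replace Assumption 2 by an explicit condition if more regressions are allowed. For each zero $\zeta$ of $M$, let $\mu(\zeta)\in\mathbb Z^A$ list its multiplicities in the factors $M_j$.

**Theorem 3** (A Criterion without Genericity). *Under Assumption 1, suppose the vectors $\mu(\zeta)$ generate the group $\mathbb Z^A$. Then $\Sigma$ and the vectors $\beta^f$, over bounded measurable $f$, identify the ancestral model.*

*The condition holds if the ancestors share a noise law whose moment generating function has a simple zero among its zeros of least modulus, and the numbers $|W_{dj}|$, $j\in A$, are distinct and nonzero.*

Uniform noise is an example. Distinctness cannot be dropped: if $Y=X_1+\varepsilon$ with identically distributed summands, then $\mathbb E[X_1\mid Y]=Y/2$, which a rival with $Y\to X_1$ reproduces.

### 4.1 Sharpness: The Transform and the Tails

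Consider the triangle $X_1\to X_2$, $X_1\to Y$, $X_2\to Y$ with positive weights. Let $\rho=G_{32}G_{21}/t_1\in(0,1)$ be the fraction of the effect of $X_1$ that passes through $X_2$. A *reversed rival* has the same $\Sigma$ and the same edges, except that $X_2\to X_1$.

A law with characteristic function $\varphi$ is *self-decomposable* if $\varphi(\tau)/\varphi(b\tau)$ is a characteristic function for every $b\in(0,1)$. Examples include the exponential and Gumbel laws used in CRRC's experiments.

**Theorem 4** (Limits of Outcome Regressions). *The following hold in the triangle.*

*(a) Fix finitely many measurable transforms of at most exponential growth. For any positive parameters, there are bounded noise laws for which a reversed rival with bounded noise shares all these regressions.*

*(b) Fix a degree $m$ and any noise laws with infinite support and all moments finite. On a nonempty open set of parameters, a reversed rival with bounded noise shares $\beta^f$ for every polynomial $f$ of degree at most $m$.*

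*(c) Let $\Phi_1,\Phi_2$ have a common self-decomposable law, and suppose $\rho v_1<v_2<v_1$. Then a reversed rival shares the law of $Y$ and $\beta^f$ for **every** $f$ with $\mathbb Ef(Y)^2<\infty$.*

*(d) For every fixed $C>0$, some standardized non-Gaussian self-decomposable law satisfies $\mathbb E\exp(C|\Phi|\log|\Phi|)<\infty$.*

In (a) and (b), the rival need not share the law of $Y$. These parts show that fixed regressions are insufficient, whereas $f_R$ brings that law into the regression.

Parts (c) and (d) show that "every $C$" in Assumption 1 cannot be replaced by any fixed $C$, even if all transforms are used. The region in (c) is open and nonempty, so it contains parameters satisfying Assumption 2.

**Remark 1** (Consequence for Root Causes). Suppose the anomaly changes only $Q_1$, so $X^{RC}=\{X_1\}$. The reversed rival has a complete DAG and can also reproduce $\tilde\Sigma$. Its source $X_2$ changes variance and is therefore a root cause. Choosing between the two explanations from these summaries requires a further principle, such as preferring fewer interventions.

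### 4.2 Asymptotic Analysis

Given $n$ independent observations from each regime, replace $M$ in (2) by its empirical version. Run one OLS regression with the resulting transform, and use empirical second moments elsewhere.

**Theorem 5** (Asymptotic Gaussianity and Consistency). *Fix a model and a radius as in Theorem 1 or 2, and assume finite fourth moments. The errors $\sqrt n(\hat N(S)-N(S))$ converge jointly to a centered, possibly degenerate, Gaussian vector. With $\delta=n^{-1/4}$, the graph and the flagged set returned by Algorithm 1 are correct with probability tending to one.*

### 4.3 Computational Complexity Analysis

Put $\gamma=\Sigma\beta^{f_R}$. The increment in step 2 equals $\sigma_{k|S}\gamma_{k|S}/\Sigma_{kk|S}$, where the subscripts denote partial covariances given $V_S$. One Schur-complement update refreshes all these quantities in $O(d^2)$ operations.

Decoding therefore costs $O(d^3)$. Once the scalar transform has been evaluated on the sample, the whole procedure costs $O(nd^2+d^3)$.

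## 5 Worked Example

Consider

$$X_1=\varepsilon_1,\qquad X_2=\tfrac12X_1+\varepsilon_2,\qquad Y=2X_1+2X_2+\varepsilon_3,$$

so that $t=(3,2,1)$. These rational parameters are chosen for exact calculation by hand.

**Uniform Noise.** Let each $\varepsilon_j$ be uniform on $[-1,1]$. The zeros of $M_j$ are $\mathrm i\pi l/t_j$ for nonzero integers $l$. With $R=1.2\pi$, we obtain $\nu=(6,4,2)$ and $\beta^{f_R}=(-9,-6,6)$.

The support of this vector shows only that both $X$ variables are ancestors of $Y$. Its values give

$$N(\{X_1\})=6,\qquad N(\{X_2\})=8.4,\qquad N(\{Y\})=12,\qquad N(\{X_1,X_2\})=10.$$

If $X_2$ were a source, its contribution would have $8.4$ zeros inside the circle. Algorithm 1 returns the order $X_1,X_2,Y$.

**Exponential Noise.** Now let each $\varepsilon_j$ be a centered unit exponential. Then $\rho v_1=3<v_2=4<v_1=9$, so Theorem 4(c) applies. Before centering, the reversed rival's first two contributions have characteristic functions

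$$(1-3\mathrm i\tau)^{-8/15}(1-2\mathrm i\tau)^{2/5}\quad\text{and}\quad(1-3\mathrm i\tau)^{-7/15}(1-2\mathrm i\tau)^{-7/5}.$$

No outcome regression distinguishes the two directions.

## 6 Related Work

**Regression on a Transformed Outcome.** The closest work is Schultheiss & Bühlmann (2023). They prove that non-ancestors receive coefficient zero, study settings in which ancestors remain undetected, and learn the graph by changing the target. CRRC adds a comparison between regimes. The family of all outcome regressions encodes the inverse regression curve $\mathbb E[V\mid Y]$, which Li (1991) uses for dimension reduction. To our knowledge, it was not known that this curve and $\Sigma$ can determine the edges among the predictors, or that a single transform suffices.

**Identifiability of Linear Models.** Identification from the full non-Gaussian joint law is due to Shimizu et al. (2006), and it requires no tail condition like ours. Later work treats high dimensions (Wang & Drton, 2020), mean independence (Mesters et al., 2026), and sample complexity with feedback (Oh et al., 2026). Our improvement concerns the information needed, since only one scalar variable is ever transformed. Covariance alone suffices under equal noise variances (Peters & Bühlmann, 2014). Equation (4) supplies a comparable constraint without assuming any relation among the variances.

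**Zeros and Powers of Transforms.** Separating convolution factors by their zeros is classical in probability (Linnik & Ostrovskii, 1977) and in blind deconvolution (Lane & Bates, 1987). Xiao et al. (2026) use such zeros to construct moment functions in overcomplete independent component analysis. The link between regression identities and powers of characteristic functions, used in Theorem 4(c), belongs to classical characterization theory (Kagan et al., 1973).

## 7 Conclusion

With non-Gaussian noise lighter than Poisson, one regression of a transformed outcome generically determines the model upstream of that outcome. The abnormal covariance then determines its root causes. At Poisson decay, even all outcome regressions together can fail.

These are identification results with fixed-model consistency. We have run no experiments and claim no sample-efficiency advantage. Weak ancestors require a large radius, which can make the transform very noisy. Uniform finite-sample bounds, and a classification of individual noise laws beyond the tail threshold, remain open.

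# Appendix

A star marks a rival's quantities. Each contribution $Z_j=t_j(V_j-G_{j\cdot}V)$ is a linear form in $V$, and we compare contributions across models as linear forms. Models sharing $\Sigma$ give these forms the same covariances and OLS projections. If they also share $\beta^f$, they agree on $\mathbb E[Uf(Y)]$ for every linear form $U$.

## A Zero Counting

**Proof of Proposition 1.** For real $s$, independence gives $M(s)=\prod_jM_j(s)$. Every factor is at least one by Jensen's inequality, so every factor is finite. Thus each $M_j$ is entire, and the factorization extends to $\mathbb C$. On $\Gamma$,

$$\frac{\mathbb E[Z_je^{sY}]}{M(s)}=\frac{M_j'(s)\prod_{l\ne j}M_l(s)}{M(s)}=\frac{M_j'(s)}{M_j(s)}.$$

Fubini's theorem and the argument principle give $\mathbb E[Z_jf_\Gamma(Y)]=\nu_j$.

If $t_j=0$, then $\varepsilon_j$ is independent of $Y$, so $\mathbb E[\varepsilon_jf_\Gamma(Y)]=0$. Expanding the projection of $f_\Gamma(Y)$ in the orthogonal basis $(\varepsilon_j)$ gives the second identity. The argument applies to any linear outcome $Y=a^\top V$. ∎

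**Existence of Admissible Radii.** For $x\ge0$ and $C>0$, we have $rx\le Cx\log x+Ce^{r/C-1}$. Assumption 1 therefore gives

$$\log\mathbb Ee^{r|\Phi_j|}\le Ce^{r/C-1}+O_C(1).$$

Since $C$ is arbitrary, the growth condition of Lemma 1 holds. As $\Phi_j$ is non-Gaussian, its moment generating function has a zero. The same holds for $M_j$ when $t_j\ne0$. Choose $R$ beyond one such zero for each $j$, avoiding the discrete set of moduli of zeros of $M$. ∎

## B Proofs of Identifiability

**Proof of Lemma 2.** The implication from right to left follows from (4). For the converse, we may assume $S\neq\emptyset$.

Write $D=\operatorname{diag}(D_1,\dots,D_d)$ with $D_j=Q_j^2$, and let $T_S$ consist of the rows of $T$ indexed by $S$. Put

$$H=T_S^\top(T_SDT_S^\top)^{-1}T_S,\qquad u=HDt,\qquad r=t-u.$$

Then $\hat Y_S=u^\top\varepsilon$. By Proposition 1, $N(S)=g^\top u$, where $g_j=\nu_j/t_j$ on $A$ and $g_j=0$ elsewhere. Assumption 2 ensures that $t_j\ne0$ on $A$.

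Freeze the integers $\nu_j$, and regard $H,u,r,g$ as rational functions of the edge weights and the $D_j$. They have rational coefficients. By Assumption 2, *any such function that vanishes at the true parameters vanishes identically*.

Neither $t$ nor $g$ depends on $D$. Since $\partial H/\partial D_j=-He_je_j^\top H$,

$$\frac{\partial u}{\partial D_j}=r_jHe_j. \tag{5}$$

Let $K=\{j:r_j\ne0\}$. For a vector $x$, let $x^K$ agree with $x$ on $K$ and vanish elsewhere.

*Step 1: $H$ is block diagonal.* If $l\notin K$, then $r_l$ vanishes identically. Differentiating and using (5) gives $H_{lj}=0$ for all $j\in K$. Since $H$ is symmetric, it is block diagonal with respect to $K$ and its complement.

*Step 2: use integrality.* If $N(S)$ is an integer, then $g^\top u$ is identically equal to that integer. By (5), $(Hg)_j=0$ for all $j\in K$. Step 1 gives $Hg^K=0$. Hence $(g^K)^\top Hg^K=0$, which implies $T_Sg^K=0$. That is,

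$$\sum_{j\in K\cap A}\nu_j\frac{T_{kj}}{t_j}=0\qquad(k\in S).$$

These are identities in the edge weights, so we may set every edge weight to one. Every term is then nonnegative, and it is positive when $j\in An(k)$. Therefore

$$K\cap A\cap An(S)=\emptyset. \tag{6}$$

*Step 3: determine $u$.* The vector $t$ vanishes outside $A$, and the columns of $T_S$ vanish outside $An(S)$. Thus (6) gives $T_SDt^K=0$, and Step 1 gives $u^K=HDt^K=0$. It follows that $u_j=0$ on $K$ and $u_j=t_j$ off $K$.

In particular, $u$ vanishes outside $A$. It vanishes outside $An(S)$ by its definition, and equals $t$ on $A\cap An(S)$ by (6). ∎

The next lemma is the usual acyclicity argument for labeling independent components (Shimizu et al., 2006), restricted to $A$.

**Lemma 3** (Matching Contributions). *Suppose $t_j\ne0$ for all $j\in A$, and a rival with the same $\Sigma$ has nonzero contributions exactly $\{Z_j:j\in A\}$. Then it has the same ancestral model.*

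*Proof.* Let $B=\{k:Z_k^*\ne0\}$. There is a bijection $\pi:B\to A$ with $Z_k^*=Z_{\pi(k)}$. The form $Z_k^*$ has a nonzero coefficient on $V_k$, so $k$ is either $\pi(k)$ or a true parent of $\pi(k)$. Thus $B\subseteq A$, and counting gives $B=A$.

The permutation $\pi$ never moves an index earlier in the causal order, so it is the identity. Comparing coefficients gives $t_k^*=t_k$ and $G^*_{k\cdot}=G_{k\cdot}$ on $A$. Comparing variances gives $Q_k^*=Q_k$. Following parents backward from $Y$ now gives $A^*=A$. ∎

**Proof of Theorem 1.** *Identification.* Take a rival sharing the three stated quantities. Proposition 1 applies to it with the same $f_R$, because it shares the law of $Y$.

For every initial segment $S$ of a causal order of the rival, $\hat Y_S=\sum_{k\in S}Z_k^*$. Hence $N(S)$ is an integer. Apply Lemma 2 in the true model and take differences between consecutive segments. This gives

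$$Z_k^*=\sum_{j\in B_k}Z_j,$$

where the sets $B_k$, some possibly empty, partition $A$.

By (4) in both models, $\sum_{j\in A}(\nu_j/v_j)Z_j$ is a linear combination of the $Z_k^*$. So $\nu_j/v_j$ is constant on each $B_k$. For distinct $j,l\in B_k$, this would require

$$\nu_jt_l^2Q_l^2=\nu_lt_j^2Q_j^2,$$

contradicting Assumption 2. Every nonempty $B_k$ is therefore a singleton, and Lemma 3 applies.

*The algorithm.* Suppose inductively that $S\subseteq A$ is ancestral. If $k$ is a candidate, Lemma 2 gives

$$\hat Y_{S\cup\{k\}}-\hat Y_S=\sum_{j\in B}Z_j,\qquad B=(A\cap An(k))\setminus S\ne\emptyset,$$

and the candidate's integer is $\sum_{j\in B}\nu_j$.

The left side is a nonzero multiple of the residual of $V_k$ on $V_S$. That residual has coefficient one on $\varepsilon_k$, so $k\in B\subseteq A$.

Let $j$ be the first member of $B$ in a true causal order. Its parents lie in $S$, so it is a candidate with integer $\nu_j$. All counts on $A$ are positive, so a smallest candidate must have $B=\{k\}$. The chosen $k$ thus keeps $S$ ancestral and contained in $A$.

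If $S\ne A$, the first member of $A\setminus S$ is a candidate. The algorithm therefore stops exactly at $A$. At every step, $S$ contains the parents of $k$ and none of its descendants, in either regime. Steps 4 and 5 consequently recover its two structural equations. ∎

**Proof of Theorem 2.** The vector $w=W^\top a$ has a density, so all its coordinates are nonzero almost surely. Let $P$ be the orthogonal projector onto the span of the rows of $W$ indexed by $S$. Then $\hat Y_S=(Pw)^\top\Phi$, and Proposition 1 gives

$$N(S)=\sum_{j,l}\nu_jP_{jl}\frac{w_l}{w_j}.$$

The monomials $w_l/w_j$ with $l\ne j$ are distinct and nonconstant. If $P$ is not diagonal, then for each fixed vector $\nu$ of positive integers, this expression is a nonconstant rational function of $w$. It takes integer values only on a null set. Discard the union of these null sets over all such $S$ and all $\nu$.

For the remaining $w$, integrality implies that $P$ is diagonal. Its range is then spanned by $|S|$ coordinate vectors. Since $W_{kk}\neq0$, these are exactly the $e_k$ with $k\in S$. Thus $W_{S,S^c}=0$, and the same block of $W^{-1}=\operatorname{diag}(Q)^{-1}(I-G)$ vanishes. Hence $S$ is ancestral. The converse follows from (4).

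Every initial segment of a rival's causal order has integral $N(S)$. That order is therefore a true causal order, and regression along it gives $G^*=G$ and $Q^*=Q$. Likewise, the candidates in Algorithm 1 are exactly the remaining variables whose parents lie in $S$. ∎

**Proof of Theorem 3.** Agreement for all bounded $f$ gives agreement of the vector measures $\mathbb E[V\mathbf 1\{Y\in\cdot\}]$. The last coordinate determines the law of $Y$ away from zero, and total mass determines the rest. The two models therefore also agree on every $\beta^{f_\Gamma}$.

The hypothesis implies $t_j\neq0$ on $A$. Write

$$Z_k^*=\sum_{j\in A}c_{kj}Z_j+U_k,$$

where $U_k$ is a combination of the $\varepsilon_j$ with $j\notin A$. Apply Proposition 1 in both models to a small circle around $\zeta$. It shows that $\sum_jc_{kj}\mu_j(\zeta)$ is an integer. As the $\mu(\zeta)$ generate $\mathbb Z^A$, every $c_{kj}$ is an integer.

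The rival satisfies $\operatorname{Var}(Z_k^*)=\operatorname{Cov}(Z_k^*,Y)$. In the true model, this reads

$$\sum_{j\in A}v_jc_{kj}(c_{kj}-1)+\operatorname{Var}(U_k)=0.$$

Every term is nonnegative, so $U_k=0$ and $c_{kj}\in\{0,1\}$. Since $\sum_kZ_k^*=Y$, the nonzero $Z_k^*$ are sums over the blocks of a partition of $A$.

The fitted values $\sum_j\mu_j(\zeta)Z_j/v_j$ span a space of dimension $|A|$, and they lie in the span of the $Z_k^*$. All blocks are therefore singletons, and Lemma 3 applies.

For the last assertion, let $\zeta_0$ be a simple zero of least modulus, and put $\zeta_j=\zeta_0/W_{dj}$. Then $\mu_j(\zeta_j)=1$, while $\mu_l(\zeta_j)=0$ whenever $|W_{dl}|<|W_{dj}|$. These vectors form a triangular integer matrix with unit diagonal, so they generate $\mathbb Z^A$. ∎

## C Proof of Theorem 4

In the triangle, $t_2X_2=\rho Z_1+Z_2$. Fit $Y$ first on $X_2$, then on $(X_1,X_2)$, and then on $V$. The successive increments are

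$$Z_2^*=\lambda\rho Z_1+\lambda Z_2,\qquad Z_1^*=(1-\lambda\rho)Z_1+(1-\lambda)Z_2,\qquad Z_3^*=Z_3,$$

where $\lambda=(\rho v_1+v_2)/(\rho^2v_1+v_2)$.

Write $Z_k^*=\sum_jc_{kj}Z_j$. The columns of $(c_{kj})$ sum to one, and its determinant is $\lambda(1-\rho)\neq0$. The increments are uncorrelated, with variances

$$v_k^*=\operatorname{Cov}(Z_k^*,Y)=\sum_jc_{kj}v_j.$$

Giving these three linear forms any independent centered laws with variances $v_k^*$ defines a reversed rival. It remains to choose the laws.

**(a)** Start with Gaussian noise in both models, so that their joint laws coincide. Richter's theorem (1957) states that finitely many integrals against a probability measure can be reproduced by a finitely supported probability measure.

Apply it to $\Phi_1$, preserving the integrals of $z$, $z^2$, and all coordinates of $\mathbb E[Vf(Y)\mid\Phi_1=z]$ for the listed transforms. These functions are integrable by the growth condition. Repeat for the other two noises, one at a time, and then for the rival. Every replacement preserves $\Sigma$ and the listed regressions. All six noise laws end up finitely supported.

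**(b)** We may assume $m\ge1$. Prescribe for the rival's $k$th contribution the cumulants

$$\kappa^*_{k,r}=\sum_jc_{kj}\kappa_r(Z_j),\qquad 1\le r\le2m.$$

At $G_{21}=0$, the matrix $(c_{kj})$ is the identity. The corresponding $(m+1)\times(m+1)$ Hankel moment matrices are positive definite, because the noises have infinite support. They remain so nearby, and hence on a nonempty open set with $G_{21}>0$.

A positive definite Hankel matrix with first entry one is the moment matrix of a finitely supported probability law (Curto & Fialkow, 1991). Choose such laws. The cases $r=1,2$ give the required means and variances.

In both models, the order-$r$ joint cumulant $\operatorname{cum}(Z_k^*,Y,\dots,Y)$ equals $\kappa^*_{k,r}$. Summing over $k$ shows that the cumulants of $Y$ also agree through order $2m\ge m+1$. The moment–cumulant formula now gives the same $\mathbb E[VY^r]$ for all $r\le m$.

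**(c)** Let $\varphi_j$ be the characteristic function of $Z_j$. Then $\varphi_2(\tau)=\varphi_1(b\tau)$ with $b=\sqrt{v_2/v_1}<1$. A self-decomposable law and its cofactors are infinitely divisible (Sato, 1999, Proposition 15.5). Thus $\varphi_2$ and $\chi=\varphi_1/\varphi_2$ have no real zeros, and all their nonnegative powers are characteristic functions.

Set $\varphi_3^*=\varphi_3$ and

$$\varphi_k^*=\varphi_1^{c_{k1}}\varphi_2^{c_{k2}}=\chi^{c_{k1}}\varphi_2^{c_{k1}+c_{k2}},\qquad k=1,2.$$

Both exponents on the right are positive for $k=2$. For $k=1$, they are

$$c_{11}=\frac{(1-\rho)v_2}{\rho^2v_1+v_2}>0,\qquad c_{11}+c_{12}=\frac{(1-\rho)(v_2-\rho v_1)}{\rho^2v_1+v_2}>0.$$

So the $\varphi_k^*$ are characteristic functions. Differentiation at zero gives mean zero and variance $v_k^*$.

Since $\varphi_1^*\varphi_2^*=\varphi_1\varphi_2$, the joint law of $(Z_3,Y)$ is unchanged. For $k=1,2$,

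$$\mathbb E^*[Z_k^*e^{\mathrm i\tau Y}]=-\mathrm i\,\varphi_Y(\tau)(\log\varphi_k^*)'(\tau)=\sum_{j=1}^2c_{kj}\mathbb E[Z_je^{\mathrm i\tau Y}]=\mathbb E[Z_k^*e^{\mathrm i\tau Y}].$$

By uniqueness of Fourier transforms, the measures $\mathbb E[V\mathbf 1\{Y\in\cdot\}]$ coincide. Hence all outcome regressions coincide.

**(d)** Choose $0<h<1/C$ and put $\theta=2/h^2$. Let $\Phi$ have the centered generalized Dickman law, whose Lévy density is $\theta/x$ on $(0,h)$. It has variance one and is non-Gaussian. It is self-decomposable because $x$ times its Lévy density is nonincreasing on $(0,\infty)$ (Sato, 1999, Corollary 15.11). Moreover,

$$\log\mathbb Ee^{s\Phi}=\theta\sum_{r\ge2}\frac{(hs)^r}{r\,r!}\le\theta e^{h|s|}.$$

Chernoff's bound with $s=\pm(\log x)/h$ gives, for $x\ge1$,

$$\mathbb P(|\Phi|>x)\le2\exp\bigl(\theta x-(x\log x)/h\bigr).$$

Since $1/h>C$, the required expectation is finite. ∎

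## D Proof of Theorem 5

Let $L(s)=\mathbb E[Ve^{sY}]$, and let $\hat L,\hat M$ be the empirical versions of $L,M$. The OLS normal equations give

$$\hat\gamma=\hat\Sigma\hat\beta=\frac1{2\pi\mathrm i}\oint_{|s|=R}\frac{\hat L(s)}{\hat M(s)}\,ds.$$

By Cauchy–Schwarz, $\mathbb E[(1+\|V\|^2)e^{4R|Y|}]<\infty$. The mean squared errors of $\hat L$ and $\hat M$ are therefore $O(1/n)$, uniformly on $|s|=2R$. Cauchy's formula bounds their maximum errors on $|s|\le R$ by a constant times their $L^2$ errors on that larger circle. These maximum errors are thus $O_P(n^{-1/2})$.

Since $M$ has no zero on $|s|=R$, the estimator is defined with probability tending to one. Expanding the ratio gives

$$\hat\gamma-\gamma=\frac1n\sum_{l=1}^n\xi(V^{(l)})+O_P(n^{-1}),\qquad \xi(V)=\frac1{2\pi\mathrm i}\oint_{|s|=R}\frac{e^{sY}}{M(s)}\Bigl(V-\frac{L(s)}{M(s)}\Bigr)ds.$$

The vector $\xi$ is centered and square integrable. The central limit theorem applies jointly to it and to the empirical second moments. The delta method applied to (3) proves the Gaussian limit.

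Algorithm 1 can consult only finitely many increments, coefficients and differences between regimes. Each is estimated with error $O_P(n^{-1/2})=o_P(\delta)$. Every increment that is not a positive integer has a fixed positive distance from the positive integers, and every nonzero coefficient or difference has a fixed positive distance from zero. Since $\delta\to0$, all decisions agree with a population run with probability tending to one. Theorems 1 and 2 complete the proof. ∎
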